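# WORK AND DEPTH OF EXACT CONSTRAINT PRECONDITIONERS AND DIRECT SOLVERS ON UNIFORM MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected conjugate gradient methods for PDE-constrained optimization need a preconditioner which reproduces the constraint exactly. We study what this costs for boundary control of $-\nabla\cdot(\alpha\nabla u)=0$, discretized by $\mathbf{Q}_1$ elements on a uniform mesh of the square or cube with $n$ nodes. Cost is counted per right-hand side, in exact arithmetic, with free precomputation. For generic smooth $\alpha$, every algorithm of parallel depth $\Delta$ needs work of order at least $n+n\log n/\log(2+\Delta/\log n)$. The same bound holds for every exact solver of the Dirichlet problem. In two dimensions we attain it for all $\Delta\ge C\log n$. In particular, for such coefficients the solve phase of planar nested dissection has optimal order among all algorithms of logarithmic depth. In three dimensions we give exact solvers with $O(n^{7/6})$ work, against order $n^{4/3}$ for elimination. The new algorithms use marching and are not numerically stable.

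**Key words.** PDE-constrained optimization, boundary control, constraint preconditioning, nested dissection, lower bounds, parallel complexity

**AMS subject classifications.** 49M25, 65F05, 65F08, 65N22, 68Q17

## 1. Introduction.

We study the boundary control problem

$$\min_{u,g}\ \tfrac12\|u-\hat u\|_{L_2(\Omega)}^2+\beta\|g\|_{L_2(\partial\Omega)}^2, \tag{1.1}$$

$$\text{subject to}\qquad -\nabla\cdot(\alpha\nabla u)=0\ \text{ in }\Omega, \tag{1.2}$$

$$\alpha\,\partial_\nu u=g\ \text{ on }\partial\Omega, \tag{1.3}$$

where $\Omega=(0,1)^d$, $d=2$ or $3$, $\beta>0$, and $\alpha$ is continuous and positive on $\overline\Omega$. We use $\mathbf Q_1$ elements on a uniform mesh with $n$ nodes.

Rees, Dollar, and Wathen [13] proposed two solvers for distributed Poisson control. One is the projected preconditioned conjugate gradient (PPCG) method [8] with a constraint preconditioner. It exploits the fact that a distributed control can be recovered from the state by a mass matrix solve, so that feasibility requires no PDE solve. On a uniform mesh, cyclic reduction performs this mass solve exactly with $O(n)$ operations in $O(\log n)$ parallel stages. This is also the cost of a Jacobi-smoothed V-cycle.

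The construction in [13] does not cover boundary control, where feasible states must be discrete harmonic. Standard constraint preconditioners then solve the PDE exactly, and much effort has gone into relaxing this requirement [2], [16]. One may still hope to produce exactly harmonic vectors more cheaply, since their boundary values need not be prescribed. Can this be done at the cost of a multigrid cycle?

We show that for generic $\alpha$ it cannot, and in two dimensions we determine the cost up to a constant factor. Throughout, we count one application in exact arithmetic, after arbitrary precomputation. Put

$$\Phi(n,\Delta)=n+\frac{n\log n}{\log(2+\Delta/\log n)}. \tag{1.4}$$

For generic $\alpha$, every exact constraint preconditioner and every exact Dirichlet solver of depth $\Delta$ needs work at least $c\,\Phi(n,\Delta)$. For every positive $\alpha$, work $O(\Phi(n,\Delta))$ suffices if $d=2$ and $\Delta\ge C\log n$, and work $O(n^{7/6})$ suffices if $d=3$ and depth is unrestricted.

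Nested dissection [6] solves a factorized system in $O(n\log n)$ operations in two dimensions and $O(n^{4/3})$ in three. These orders are optimal for Gaussian elimination [9], [11]. We know of no earlier superlinear lower bound for these problems that covers general parallel algorithms. A restriction on depth is necessary, since marching [1], [14] gives sequential $O(n)$ solves in two dimensions. Approximate factorizations such as [15] have costs which depend on the tolerance, and our lower bound does not restrict methods run to a fixed tolerance.

The lower bound uses the dimension argument of Shoup and Smolensky [17], who applied it to Vandermonde matrices. A stiffness matrix has only $O(n)$ parameters, and our main task is to show that its null space nevertheless yields $n^{cn}$ independent polynomials of degree $O(n)$. For this we use the consistent digital lines of Christ, Pálvölgyi, and Stojaković [4]; similar paths appear in the hopset lower bound of [3]. Summing information over the scales of a bit-reversal order is familiar from [12]. The three-dimensional algorithm combines marching with the block projections of Eberly et al. [5].

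Section 2 describes the discrete problem and states the results. Sections 3 and 4 prove the lower bound, section 5 gives the algorithms, and section 6 concludes. The letters $c,C$ denote positive constants independent of $n,\Delta,\alpha,\beta$.

## 2. Formulation and structure.

Index the nodes by $z\in\{0,\dots,N+1\}^d$. There are $n=(N+2)^d$ nodes, of which $D=n-N^d$ lie on the boundary. Let $K=K(\alpha)$, $M$, and $M_g$ be the stiffness, mass, and boundary mass matrices. The subscripts $I$ and $\partial$ select interior and boundary rows, and $K_{II}$ is the Dirichlet stiffness matrix. The optimality system has the matrix

$$\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad A=\begin{bmatrix}2\beta M_g&0\\0&M\end{bmatrix},\qquad B=\begin{bmatrix}0&K_I\\-M_g&K_\partial\end{bmatrix}. \tag{2.1}$$

The feasible states form the $D$-dimensional space $\mathcal F=\ker K_I$. A constraint preconditioner replaces $A$ by a symmetric matrix $G$ which is positive definite on $\ker B$. If the columns of $Z_u$ are a basis of $\mathcal F$, each PPCG step applies

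$$P_G=Z(Z^TGZ)^{-1}Z^T,\qquad Z=\begin{bmatrix}M_g^{-1}K_\partial Z_u\\Z_u\end{bmatrix}. \tag{2.2}$$

For every $G$, the state rows of $P_G$ form a matrix with range $\mathcal F$.

We model an algorithm by a *circuit*. This is a finite directed acyclic graph with input vertices and distinct noninput output vertices. Each noninput vertex evaluates a continuously differentiable function of its predecessors. The graph and the functions may depend arbitrarily on $\alpha,\beta,N$. The *work* is the number of edges, and the *depth* is the length of a longest path. The circuit *applies* a matrix $Y$ if it returns $Y\mathbf x$ on some nonempty open set of inputs $\mathbf x$.

An arithmetic operation costs at most two edges, and a sparse matrix-vector product is one stage. A program with branches is covered whenever one sequence of branches is followed on an open set. Differentiating at one input shows that $Y$ is also applied by a *linear circuit* on the same graph, in which every vertex forms a weighted sum. We therefore need only consider linear circuits.

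Let $W(Y,\Delta)$ be the least work needed to apply $Y$ with depth at most $\Delta$. Let $\underline W(Y,\Delta)\le W(Y,\Delta)$ be the least work with which matrices arbitrarily close to $Y$ can be applied at that depth. Finally, let

$$\mathcal K=\{K(\alpha):\alpha\in C(\overline\Omega)\},$$

with no sign condition on $\alpha$. This is a finite-dimensional vector space.

**THEOREM 2.1.** *For $d\in\{2,3\}$ and each $N$, there is a nonzero polynomial $p$ on $\mathcal K$ with the following property. If $\alpha>0$ and $p(K(\alpha))\ne0$, then*

$$\underline W(Y,\Delta)\ge c\,\Phi(n,\Delta)\qquad\text{for all }\Delta\ge1$$

*whenever $Y$ has range $\mathcal F$, or $Y=P_G$, or $Y=K_{II}^{-1}$.*

**THEOREM 2.2.** *Let $\alpha>0$ be continuous, let $G$ have $O(n)$ nonzero entries, and let $Y=P_G$ or $Y=K_{II}^{-1}$.*

- *If $d=2$ and $\Delta\ge C\log n$, then $W(Y,\Delta)=O(\Phi(n,\Delta))$.*
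- *If $d=3$, then $Y$ can be applied with work $O(n^{7/6})$.*

The choice $G=A$ is allowed, and PPCG then terminates in one step for every $\beta$.

**COROLLARY 2.3.** *For a residual, hence dense, set of positive $\alpha\in C^\infty(\overline\Omega)$, the following hold.*

- *In both dimensions, applying $P_G$ or $K_{II}^{-1}$ with $O(n)$ work requires depth $n^{\Omega(1)}$.*
- *If $d=2$ and $\Delta\ge C\log n$, then $W(K_{II}^{-1},\Delta)$ and $W(P_A,\Delta)$ are both $\Theta(\Phi(n,\Delta))$.*

*Proof.* The map $\alpha\mapsto K(\alpha)$ is linear and continuous, and by density it maps $C^\infty(\overline\Omega)$ onto $\mathcal K$. Thus $p(K(\alpha))\ne0$ on an open dense set for each $N$. Apply Baire's theorem and Theorems 2.1 and 2.2. ∎

With its diagonal blocks inverted in advance, a planar nested dissection solve has work $O(n\log n)$ and depth $O(\log n)$. It therefore meets the lower bound at that depth.

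## 3. The lower bound.

We first enlarge the family of null spaces at our disposal.

**PROPOSITION 3.1.** *Let $L$ be symmetric, with off-diagonal entries supported on mesh edges. Suppose that $L_I\varphi=0$ for a vector $\varphi$ with no zero entries, and put $\Lambda=\operatorname{diag}(\varphi)$. Then $\ker L_I=\Lambda\ker K_I$ for some $K\in\mathcal K$.*

*Proof.* For an edge $e=\{z,z'\}$, let $L_e$ be the matrix of the quadratic form $(u(z)-u(z'))^2$. Concentrate $\alpha$ inside one cell near one of its corners. Since $\mathcal K$ is closed, it contains the sum of $L_e$ over the $d$ edges of that cell which meet that corner.

If the corner lies in the relative interior of a boundary face, only the inward edge contributes to interior rows. At an interior node, subtracting the sums for two cells which share a face gives $L_{e}-L_{e'}$, where $e,e'$ are consecutive edges of a grid line. Proceeding along grid lines, we find that every $(L_e)_I$ equals $K_I$ for some $K\in\mathcal K$.

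The matrix $\Lambda L\Lambda$ is symmetric and its interior rows sum to zero. Hence $(\Lambda L\Lambda)_I$ is a linear combination of the $(L_e)_I$. ∎

Let $d=2$. Call $z$ white if $z_1+z_2$ is even, and black otherwise. Define a symmetric $L$ as follows. Its entry on the edge from a black node $z$ to $z+e_1$ is $-1$. Its entries on vertical edges are independent positive parameters. All other entries, including the diagonal, vanish.

The row at an interior black node $z$ expresses $u(z+e_1)$ as a positive combination of $u(z\pm e_2)$. The row at an interior white node does the same for $u(z-e_1)$. White values therefore propagate to the right and black values to the left, starting from $D$ free nodes. Let $Z^\circ$ be the basis of $\ker L_I$ which is the identity on the free nodes. Setting all free values to one gives a positive null vector, so Proposition 3.1 applies. If $d=3$, we use this construction in each of the $N$ interior planes $z_3=\text{const}$, with independent parameters.

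For large $N$, let $m$ be the largest power of two with $5m\le N$. In one plane, put

$$v(l,y)=u(1+l,\ m+1+2y-l),\qquad 0\le l\le m,\quad 1\le y\le m+l.$$

We call $l$ the layer and $y$ the height. The values $v(0,y)$ are free. If all other free values vanish, then

$$v(l,y)=\xi_{l,y}\,v(l-1,y)+\eta_{l,y}\,v(l-1,y-1), \tag{3.1}$$

where $\xi,\eta$ are the parameters and terms outside the stated range are zero.

Let $t_1,t_2,\ldots=0,\frac12,\frac14,\frac34,\ldots$ be the van der Corput sequence: $t_l$ is obtained by reflecting the binary digits of $l-1$ about the binary point. For $0\le\kappa\le1$, set

$$\rho(l,\kappa)=\#\{j\le l:t_j<\kappa\}.$$

For $1\le k,y\le m$, the *line* $(k,y)$ has slope $\kappa_k=(k-\frac12)/m$ and passes through the points $(l,y+\rho(l,\kappa_k))$. No slope equals any of $t_1,\dots,t_m$, since these are multiples of $1/m$.

Give each line a stopping layer $s_{k,y}\in\{1,\dots,m\}$. The resulting *load* is the array $V$ in which $V(l,y')$, $l\ge1$, counts the lines through $(l,y')$ whose stopping layer is at least $l$. Let $\mathcal N_m$ be the number of distinct loads.

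**PROPOSITION 3.2.** *There are $\mathcal N_m^{N^{d-2}}$ products, each of $m$ maximal minors of $Z^\circ$, which are linearly independent as polynomials in the parameters.*

*Proof.* Let $d=2$, and fix the stopping layers and a slope $\kappa=\kappa_k$. Take the rows of $Z^\circ$ at the free nodes, and replace those at $(0,y)$, $1\le y\le m$, by the rows at the $m$ distinct stopping points of the lines of this slope. By (3.1), the resulting minor is a signed sum over families of $m$ paths joining the starting points to the stopping points. Each family contributes the product of its edge parameters.

Give $\xi_{l,y}$ weight $0$ and $\eta_{l,y}$ weight $t_l$. All families have the same total number of rising steps. Minimizing the weight is therefore the same as minimizing the sum of $t_l-\kappa$ over these steps.

For a path ending in layer $s$, that sum is at least $\sum_{l\le s}\min(0,t_l-\kappa)$. Equality holds only if the path rises exactly when $t_l<\kappa$. Thus the stopped lines form the unique family of least weight.

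Now multiply the minors for the $m$ slopes. The part of least weight is a single monomial, in which the exponents of $\xi_{l,y}$ and $\eta_{l,y}$ add up to $V(l,y)$. Choose one product for each load. Their lowest monomials are distinct, so the part of least weight in a nontrivial linear combination cannot vanish.

If $d=3$, make the row replacements in all planes at once, with independent stopping layers. Each minor factors over the planes, and the same argument applies. ∎

The following count is proved in section 4.

**THEOREM 3.3.** *For all sufficiently large powers of two $m$, we have $\log\mathcal N_m\ge c\,m^2\log m$.*

*Proof of Theorem* 2.1. First let $Y$ have range $\mathcal F$. Since $\mathcal F$ contains the constant vector, no row of $Y$ vanishes, and $\underline W(Y,\Delta)\ge n$. This settles bounded $N$. For large $N$, Proposition 3.2 and Theorem 3.3 give at least $\exp(c_0n\log n)$ independent products of minors. We regard them as polynomials on $n\times D$ matrices.

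Consider a graph $\Gamma$ with $D$ inputs, $n$ outputs, $W$ edges, and depth $\Delta$. Let $\mathcal Z_\Gamma$ be the set of matrices obtained by choosing its edge weights and then scaling the rows. Their entries are polynomials of degree at most $\Delta+1$ in $W+n$ variables. Suppose that

$$\binom{W+n+mD(\Delta+1)}{W+n}<\exp(c_0n\log n). \tag{3.2}$$

The left side is the dimension of the polynomials of degree at most $mD(\Delta+1)$ in these variables. Hence some nontrivial combination $\Psi_\Gamma$ of our products vanishes on $\mathcal Z_\Gamma$, and so on its closure.

By independence, $\Psi_\Gamma(Z^\circ)\neq0$ for some positive parameter values. Proposition 3.1 then gives $\Lambda$ and $K^\circ\in\mathcal K$ with $\operatorname{range}Z^\circ=\Lambda\ker K_I^\circ$. In particular, $K_I^\circ$ has full row rank.

Whenever $K_I$ has full row rank, the maximal minors of a basis $Z_u$ of its kernel equal the complementary maximal minors of $K_I$, up to fixed signs and a common nonzero factor. Since $\Psi_\Gamma$ is homogeneous in the minors, the condition $\Psi_\Gamma(\Lambda Z_u)=0$ is a polynomial equation $p_\Gamma(K)=0$. Moreover, $p_\Gamma(K^\circ)\ne0$. Apart from isolated vertices, only finitely many graphs satisfy (3.2). Let $p$ be the product of their polynomials $p_\Gamma$.

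Suppose now that $p(K(\alpha))\ne0$, and let $W=\underline W(Y,\Delta)$. Select $D$ independent columns of $Y$. After passing to a subsequence, the matrix they form is a limit of matrices applied on one graph $\Gamma$ of work at most $W$ and depth at most $\Delta$. The closure of $\mathcal Z_\Gamma$ is invariant under row scaling, so $\Gamma$ cannot satisfy (3.2). Using $W\ge n$, $mD\le Cn$, and $\log\binom{a+a'}a\le a+a\log(1+a'/a)$, we obtain

$$c_0n\log n\le 2W\bigl(1+\log(1+Cn\Delta/W)\bigr).$$

With $\tau=n\log n/W$, this gives

$$c\tau\le C+\log(1+\Delta/\log n)+\log(1+\tau).$$

Hence $\tau\le C\log(2+\Delta/\log n)$, which is the required bound.

The claim for $P_G$ follows by discarding its control rows. Finally, a circuit for $K_{II}^{-1}$ has at least $N^d$ edges. Adding $O(D)$ edges and one stage turns it into a circuit for the harmonic extension of boundary values, whose range is $\mathcal F$. The same holds for approximating circuits. ∎

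## 4. Counting the loads.

We choose the stopping layers at random and show that the load reveals a fixed amount of information per line at each of $c\log m$ scales. This requires linear functionals of the load which detect one line, with interference from the others bounded independently of the scale. We construct them separately for each Fourier frequency $\theta$ in the height variable.

If $r$ is a power of two, any $r$ consecutive terms $t_l$ place one point in each cell $[j/r,(j+1)/r)$, $0\le j<r$. For an integer $x\ge0$, write $\rho_x(l,\kappa)=\rho(x+l,\kappa)-\rho(x,\kappa)$. Splitting into runs whose lengths are powers of two gives

$$|\rho_x(qr,\kappa)-qr\kappa|\le q,\qquad |\rho_x(l,\kappa)-l\kappa|\le1+\log_2l. \tag{4.1}$$

For complex coefficients $a_1,\dots,a_{9r}$ and an integer $s$, define

$$F_s(\kappa)=\sum_{1\le l\le\min(s,9r)}a_l\,\mathrm e^{\mathrm i\theta\rho_x(l,\kappa)},\qquad F=F_{9r}. \tag{4.2}$$

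These are left-continuous step functions. Let $J(F)$ be the sum of the squared moduli of the jumps of $F$. We write $\|\cdot\|$ for the norm of $L_2(0,1)$ and $\|\cdot\|_{\mathbb R}$ for that of $L_2(\mathbb R)$. The spectrum of $\psi(\kappa)=\int\hat\psi(\omega)\mathrm e^{\mathrm i\omega\kappa}\,d\omega$ is the support of $\hat\psi$.

**PROPOSITION 4.1.** *For every sufficiently small $\varepsilon>0$ there is a power of two $b\ge256$ such that the following holds for all sufficiently small negative powers of two $\theta_0$. Let $\theta\in[\theta_0/2,\theta_0]$, $x\ge0$, and $r=r_j:=2b^j/\theta_0$, $j\ge0$. For each $\psi\in L_2(\mathbb R)$ with spectrum in $\theta r[4,5]$, there are coefficients in (4.2), depending linearly on $\psi$, such that*

$$\|F-\psi\|\le\varepsilon\|\psi\|_{\mathbb R}, \tag{4.3}$$

$$J(F)\le1000\,\theta^2r\|\psi\|_{\mathbb R}^2, \tag{4.4}$$

$$\sum_{s=1}^{9r}\|F_s\|^2\le1000\,r\|\psi\|_{\mathbb R}^2. \tag{4.5}$$

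*Proof.* We choose $\varepsilon$, $b$, and $\theta_0$ in that order. In this proof $C$ is absolute and $C_b$ depends only on $b$. Note that $\theta r\ge1$.

*The first scale.* For $j=0$, put $a_l=\int_{\theta(l-1)}^{\theta l}\hat\psi$. Since $\theta r_0\le2$, the Cauchy–Schwarz inequality gives $\sum|a_l|\le\int|\hat\psi|\le\|\psi\|_{\mathbb R}$. By (4.1),

$$|F-\psi|\le\theta(2+\log_29r_0)\|\psi\|_{\mathbb R}\quad\text{on }[0,1].$$

This proves (4.3) for small $\theta_0$. Each of the at most $9r$ jumps is bounded by $\theta\|\psi\|_{\mathbb R}$, and $|F_s|\le\|\psi\|_{\mathbb R}$. Hence (4.4) and (4.5) hold.

*Smoothing.* Suppose that the assertion holds at scale $r$. For a function $U$ on $[0,1]$, let $[U]^2$ be the mean, over the $r$ closed cells, of its squared oscillation. Since $F$ has at most nine jumps per cell,

$$[F]^2\le9J(F)/r\le C\theta^2\|\psi\|_{\mathbb R}^2.$$

Let $\tilde F$ be the piecewise linear interpolant of $F$ at the cell ends, and put $E=\tilde F-\psi$. Using $\|\psi'\|_{\mathbb R}\le5\theta r\|\psi\|_{\mathbb R}$, we have, for small $\theta_0$,

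$$\|F-\tilde F\|\le C\theta\|\psi\|_{\mathbb R},\qquad \|E\|\le2\varepsilon\|\psi\|_{\mathbb R},\qquad \|E'\|\le C\theta r\|\psi\|_{\mathbb R}. \tag{4.6}$$

Extend $E$ to $\mathbb R$ by reflection and a fixed cutoff. The last two bounds then hold on $\mathbb R$, up to an absolute factor.

*One pass at scale $R=br$.* Let $\psi$ have spectrum in $\theta R[k,k']$, with integers $2\le k<k'\le7$. Cutting this spectrum into intervals of length $\theta r$ gives

$$\psi=\sum_q\mathrm e^{\mathrm i\theta qr\kappa}\psi^q,\qquad kb\le q+4<k'b,\qquad \sum_q\|\psi^q\|_{\mathbb R}^2=\|\psi\|_{\mathbb R}^2.$$

Each $\psi^q$ has spectrum in $\theta r[4,5]$. Let $F^q,E^q$ be the functions associated with $\psi^q$ at position $x+qr$, and set

$$\mathcal T\psi=\sum_qw^qF^q,\qquad w^q=\mathrm e^{\mathrm i\theta\rho_x(qr,\kappa)}.$$

This has the form (4.2) at scale $R$. By (4.1) and (4.6),

$$\|\mathcal T\psi-\psi-\mathcal E\|\le C_b\theta\|\psi\|_{\mathbb R},\qquad \mathcal E=\sum_q\mathrm e^{\mathrm i\theta qr\kappa}E^q.$$

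Put $\mu_q(\omega)=1+\varepsilon^2(\omega/(\theta r)-q)^2$. Then

$$|\hat{\mathcal E}(\omega)|^2\le\Bigl(\sum_q\mu_q^{-1}\Bigr)\Bigl(\sum_q\mu_q\,|\hat E^q(\omega-\theta qr)|^2\Bigr).$$

By (4.6), the second factor has integral at most $C\varepsilon^2\|\psi\|_{\mathbb R}^2$. The first factor is at most $C/\varepsilon$ everywhere. Outside $\theta R[k-1,k'+1]$ it is at most $C/(\varepsilon^2b)$, because there $|\omega/(\theta r)-q|\ge b-4$ for every $q$ in the sum.

Let $\mathcal S\psi$ be the part of $-\mathcal E$ with spectrum in $\theta R[k-1,k'+1]$. We have shown that

$$\|\mathcal S\psi\|_{\mathbb R}\le C\sqrt\varepsilon\,\|\psi\|_{\mathbb R},\qquad \|\mathcal T\psi+\mathcal S\psi-\psi\|\le(Cb^{-1/2}+C_b\theta)\|\psi\|_{\mathbb R}. \tag{4.7}$$

Choose $\varepsilon$ so that $C\sqrt\varepsilon\le\frac12$ and $(C\sqrt\varepsilon)^3\le\varepsilon/2$. Then choose $b$ and $\theta_0$ so that the last factor in parentheses is at most $\varepsilon/4$. In particular,

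$$\|\mathcal T\psi\|\le2\|\psi\|_{\mathbb R}. \tag{4.8}$$

*Three passes.* Given $\psi$ with spectrum in $\theta R[4,5]$, put

$$\chi=\psi+\mathcal S\psi+\mathcal S^2\psi,\qquad F=\mathcal T\chi.$$

Successive applications of $\mathcal S$ enlarge the band to $\theta R[3,6]$, $\theta R[2,7]$, and $\theta R[1,8]$. We have $\|\chi\|_{\mathbb R}\le2\|\psi\|_{\mathbb R}$. Adding three instances of (4.7) gives

$$\|F-\psi\|\le\|\mathcal S^3\psi\|_{\mathbb R}+\tfrac\varepsilon2\|\psi\|_{\mathbb R}\le\varepsilon\|\psi\|_{\mathbb R},$$

which is (4.3).

*Partial sums.* Write $F=\sum_qw^qF^q$, where the pieces now come from $\chi$. Every subsum has norm at most $2\|\chi\|_{\mathbb R}$, by (4.8) applied to a spectral truncation of $\chi$. Each $F_s$ consists of such a subsum and at most nine terms $w^qF^q_{s-qr}$ with $1\le s-qr\le9r$. Therefore

$$\sum_{s=1}^{9R}\|F_s\|^2\le(72R+18000r)\|\chi\|_{\mathbb R}^2\le1000R\|\psi\|_{\mathbb R}^2.$$

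*Jumps.* For $1\le p\le9b$, let $U_p=\sum_{q\ge p}w^qF^q$. If $(p-1)r<l\le pr$, the jump of $F$ at $t_{x+l}$ is

$$(\mathrm e^{\mathrm i\theta}-1)U_p(t_{x+l})$$

plus the jumps of at most nine functions $F^q$, each multiplied by a number of modulus one.

On each cell of length $1/r$, the oscillation of $w^q$ is at most $7b\theta$. Together with the bounds on $[F^q]$ and $\|F^q\|$, this gives $[U_p]\le C_b\theta\|\chi\|_{\mathbb R}$. The $r$ points $t_{x+l}$ lie one in each cell. Hence, for small $\theta_0$,

$$\Bigl(\frac1r\sum_{(p-1)r<l\le pr}|U_p(t_{x+l})|^2\Bigr)^{1/2}\le\|U_p\|+[U_p]\le3\|\chi\|_{\mathbb R}.$$

Summing over $p$ and using $b\ge256$, we obtain

$$J(F)\le\theta^2(162R+18000r)\|\chi\|_{\mathbb R}^2\le1000\,\theta^2R\|\psi\|_{\mathbb R}^2.$$

Every step is linear in $\psi$, and the induction is complete. ∎

**COROLLARY 4.2.** *The constants $b,\theta_0$ can be fixed so that, for all $\theta,x,r$ as above and every $\kappa_*\in[0,1]$, there is a sum (4.2) with*

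$$F(\kappa_*)=1,\qquad \sum_{s=1}^{br}\|F_s\|^2\le C.$$

*Proof.* Take $\hat\psi(\omega)=\mathrm e^{-\mathrm i\omega\kappa_*}/(\theta r)$ on $\theta r[4,5]$ and zero elsewhere. Then $\psi(\kappa_*)=1$ and $\|\psi\|_{\mathbb R}^2=2\pi/(\theta r)$. By (4.4) and (4.6), with absolute constants,

$$\sup_{[0,1]}|F-\tilde F|^2\le9J(F)\le C\theta,\qquad \sup_{[0,1]}|E|^2\le\|E\|^2+2\|E\|\|E'\|\le C\varepsilon.$$

Fix the parameters so that $|F(\kappa_*)|\ge\frac12$, and divide the coefficients by $F(\kappa_*)$. The bound on the sum follows from (4.5) for $s\le9r$ and from (4.3) for $s>9r$. ∎

*Proof of Theorem* 3.3. Choose the $m^2$ stopping layers independently and uniformly. For $r_j\le m$, divide the layers into consecutive blocks of length $r_j$. Let $\mathcal G_j$ record the block in which each line stops.

Fix $j\ge1$, and write $R=r_j$ and $r=r_{j-1}$. For a line $\ell$, let $X_{\ell,j}$ be $-1$ if it stops in the first quarter of its block, $1$ if it stops in the last quarter, and $0$ otherwise. These variables are determined by $\mathcal G_{j-1}$. Given $\mathcal G_j$, they are independent with mean zero. The chain rule for entropy $\mathsf H$ and mutual information $\mathsf I$ therefore gives

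$$\log\mathcal N_m\ge\mathsf H(V)\ge\sum_j\mathsf I(V;\mathcal G_{j-1}\mid\mathcal G_j)\ge\sum_j\sum_\ell\mathsf I(V;X_{\ell,j}\mid\mathcal G_j). \tag{4.9}$$

There are at least $c\log m$ values of $j$. It suffices to bound each term below by a constant when $\ell$ has slope $\kappa_*\in[\frac14,\frac34]$.

Condition first on the block in which $\ell$ stops. Let $x$ be the last layer of its first quarter, and let $y_*$ be the height of the unstopped line $\ell$ in layer $x$. Let $\Theta$ be the set of multiples of $2\pi/m$ in $[\theta_0/2,\theta_0]$, so that $|\Theta|\ge cm$. For $\theta\in\Theta$, take the coefficients $a_l^\theta$ and sums $F_s^\theta$ of Corollary 4.2, and set

$$T=\frac1{|\Theta|}\sum_{\theta\in\Theta}\sum_{l=1}^{9r}\sum_y a_l^\theta\,\mathrm e^{\mathrm i\theta(y-y_*)}\,V(x+l,y).$$

A line with slope $\kappa$, height $y$ in layer $x$, and stopping layer $x+s$ contributes

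$$T_s(y,\kappa)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathrm e^{\mathrm i\theta(y-y_*)}F_s^\theta(\kappa).$$

Since $9r\le R/2$, the line $\ell$ contributes $0$ when $X_{\ell,j}=-1$ and $1$ when $X_{\ell,j}=1$. Thus $\tilde T=T-\mathbb E[T\mid\mathcal G_j]$ satisfies

$$\mathbb E[X_{\ell,j}\tilde T]=\tfrac14. \tag{4.10}$$

The lines of any one slope have $m$ consecutive heights in layer $x$. Summing over these heights, Parseval's identity gives

$$Q_s(\kappa):=\sum_y|T_s(y,\kappa)|^2=\frac m{|\Theta|^2}\sum_{\theta\in\Theta}|F_s^\theta(\kappa)|^2,\qquad Q:=\sum_{s=1}^{R}\int_0^1Q_s\,d\kappa\le C.$$

Given $\mathcal G_j$, the contributions of different lines are independent, and those of lines stopping in other blocks are constant. Each line other than $\ell$ stops in a specified layer with probability $1/m$. Its expected conditional variance, summed over all such lines, is therefore at most

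$$\frac1m\sum_{s=1}^R\sum_{k=1}^mQ_s(\kappa_k)=Q.$$

For $\ell$ itself, observe that the numbers $t_l$ in its block form an arithmetic progression of spacing $1/R$. Hence $Q_s$ is constant on an interval of length $1/R$ containing $\kappa_*$. The conditional variance due to $\ell$ is thus at most $R^{-1}\sum_sQ_s(\kappa_*)\le Q$. Averaging over the block of $\ell$ gives $\mathbb E|\tilde T|^2\le C$.

Finally, $\tilde T$ is determined by $V$ and $\mathcal G_j$. Pinsker's inequality, the Cauchy–Schwarz inequality, and (4.10) yield

$$\mathsf I(V;X_{\ell,j}\mid\mathcal G_j)\ge\tfrac12\,\mathbb E\bigl[\mathbb E[X_{\ell,j}\mid V,\mathcal G_j]^2\bigr]\ge\frac{|\mathbb E[X_{\ell,j}\tilde T]|^2}{2\,\mathbb E|\tilde T|^2}\ge c.$$

Substitution in (4.9) proves the theorem. ∎

## 5. Constraint preconditioning by marching.

Let $\mathbf 1=(1,\dots,1)$. The entry of $K$ joining $z$ to $z+\mathbf 1$ is negative, because the gradients of the two corresponding shape functions have negative inner product inside their common cell. The equation at an interior node $z$ can therefore be solved for $u(z+\mathbf 1)$.

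Call the $D$ nodes with some coordinate in $\{0,1\}$ *seeds*. Given the seed values, the equations $K_I\mathbf u=\mathbf f$ become a recurrence

$$u(z)=\gamma(z)+\sum_{\delta\in\{0,1,2\}^d\setminus\{0\}}w_{z,\delta}\,u(z-\delta). \tag{5.1}$$

At a seed, $\gamma(z)$ is the given value and the weights vanish. Elsewhere, $\gamma(z)$ is a multiple of an entry of $\mathbf f$. Evaluating (5.1) is a *march*, and costs $O(n)$ work.

Marching with $\mathbf f=0$ applies a basis $Z_u$ of $\mathcal F$. Its boundary rows form a $D\times D$ matrix $S$, which is nonsingular because the Dirichlet problem has a unique solution. That problem can be solved by the classical shooting procedure [1], [14]: march from zero seeds, apply $S^{-1}$ to the boundary mismatch, and march again from the resulting seeds.

In two dimensions it remains only to reduce the depth.

**PROPOSITION 5.1.** *Let $d=2$, and let $b\ge2$ be any power of two. Then (5.1) can be evaluated with work $O(n+n\log n/\log b)$ and depth $O(b\log n)$.*

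*Proof.* We use a two-dimensional version of the upward and downward passes of a parallel prefix computation. Pad the array so that its side is a power of two. Take nested partitions into square tiles, from single nodes to the whole array, with successive side ratios at most $b$. We need $O(1+\log n/\log b)$ levels.

The *inflow* of a tile consists of the outside values on which (5.1) draws within it. Its *outflow* consists of its values in its last two rows and last two columns. Both have $O(r)$ entries for a tile of side $r$. By linearity,

$$\text{outflow}=\text{transfer matrix}\times\text{inflow}+\text{outflow for zero inflow}. \tag{5.2}$$

The transfer matrix is precomputed, so (5.2) costs $O(r^2)$ work and one stage.

Each inflow value of a tile belongs either to the inflow of its parent or to the outflow of a sibling on an earlier antidiagonal. Suppose that the zero-inflow outflows of the children are known. For any inflow of the parent, a sweep of at most $2b$ stages then gives the inflows and outflows of all the children, and hence the outflow of the parent.

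For a single node, the zero-inflow outflow is $\gamma(z)$. Going upwards, sweep with zero inflow to obtain this quantity for every tile. Going downwards, sweep with the true inflow. This ends with all the values $u(z)$. Each level costs $O(n)$ work and $O(b)$ stages. ∎

In three dimensions the dense boundary matrix has order $n^{4/3}$ entries. We avoid storing it by using the fact that a march applies it in $O(n)$ work. The next result is a form of the block projection method of [5], with a displacement argument as in [7]. We include a proof.

**PROPOSITION 5.2.** *Let $H$ be symmetric positive definite of order $D$, and suppose that it can be applied with work $\mu\ge D$. For $1\le k\le D$, its inverse can be applied with work $O(k\mu+D^2/k)$.*

*Proof.* After padding with an identity matrix, we may assume that $D=ks$. With blocks of order $s$, put

$$U=[v_1I,\dots,v_kI]^T,\qquad \Lambda=\operatorname{diag}(\lambda_1I,\dots,\lambda_kI),$$

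$$\mathcal R=[U,\ \Lambda HU,\ \dots,\ (\Lambda H)^{k-1}U].$$

We claim that $\det\mathcal R$ is a nonzero polynomial in $v,\lambda$. This is clear for $k=1$. For $k>1$, set $\lambda_k=0$. The last block row becomes $[v_kI,0,\dots,0]$, so the determinant is $\pm v_k^s$ times a complementary minor. At $v_k=0$, that minor equals $\det(\Lambda'H'\mathcal R')$, where primes refer to the construction for the leading $k-1$ blocks. It is nonzero by induction. Fix values for which $\mathcal R$ is nonsingular.

We have

$$H^{-1}=\mathcal R\mathcal H^{-1}\mathcal R^T,\qquad \mathcal H=\bigl[U^TH(\Lambda H)^{i+j}U\bigr]_{0\le i,j<k}.$$

Horner's rule applies $\mathcal R$ with work $O(k\mu)$, and the same bound holds for $\mathcal R^T$.

Let $\Sigma$ be the block downshift. Since $\mathcal H$ is block Hankel, $\Sigma\mathcal H-\mathcal H\Sigma^T$ vanishes outside its first block row and column. Hence $\mathcal H^{-1}\Sigma-\Sigma^T\mathcal H^{-1}$ has rank at most $2s$. Define

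$$X_\pm=[(\pm a)^{-i}I]_{1\le a\le k,\ 0\le i<k},\qquad \mathcal D=\operatorname{diag}(I,2I,\dots,kI).$$

The block Vandermonde matrices $X_\pm$ are nonsingular, and $X_\pm\Sigma^T\mp\mathcal DX_\pm$ has rank at most $s$. Thus $\mathcal C=X_+\mathcal H^{-1}X_-^T$ satisfies

$$\mathcal D\mathcal C+\mathcal C\mathcal D=PQ^T$$

for some $P,Q$ with $4s$ columns. In blocks, $\mathcal C_{aa'}=P_aQ_{a'}^T/(a+a')$.

To apply $\mathcal C$, first multiply by the $Q_{a'}^T$, then form the scalar combinations, and finally multiply by the $P_a$. This costs $O(ks^2+k^2s)$. The matrices $X_+^{-1}$ and $X_-^{-T}$ cost $O(k^2s)$. Since $ks^2=D^2/k$ and $k^2s=O(k\mu)$, the result follows. ∎

*Proof of Theorem* 2.2. Use the marching basis in (2.2). Reversing the edges of a linear circuit applies the transpose with the same order of work and depth.

If $d=2$, then $D^2=O(n)$. We may therefore apply $S^{-1}$, $M_g^{-1}$, and $(Z^TGZ)^{-1}$ as dense matrices. Both $K_{II}^{-1}$ and $P_G$ then require two marches or transposed marches, together with $O(n)$ further work in $O(1)$ stages. In Proposition 5.1, take $b$ to be the largest power of two below a sufficiently small multiple of $\Delta/\log n$.

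If $d=3$, order the boundary nodes by $z_1+z_2+z_3$. Then $M_g$ has bandwidth $O(N)$, so its Cholesky factors apply $M_g^{-1}$ with work $O(DN)=O(n)$. Thus both $H=Z^TGZ$ and $H=S^TS$ can be applied with work $O(N^3)$. Proposition 5.2, with $k=\lceil\sqrt N\rceil$ and $D=O(N^2)$, applies their inverses with work $O(N^{7/2})=O(n^{7/6})$. Use (2.2) for $P_G$, and use shooting with $S^{-1}=(S^TS)^{-1}S^T$ for $K_{II}^{-1}$. ∎

*Remark* 5.3. The Dirichlet algorithm extends to any nonsingular system with this stencil and a fixed number of unknowns per node, provided that the blocks joining $z$ to $z+\mathbf 1$ are nonsingular. Neither symmetry nor definiteness is needed. An example is the distributed Dirichlet control system of [13], with any continuous $\alpha>0$. Eliminating the control leaves $\left[\begin{smallmatrix}M&K\\K&-M/(2\beta)\end{smallmatrix}\right]$, whose corner blocks have negative determinant. This system can therefore be solved exactly, for every $\beta$, with work $O(n)$ if $d=2$ and $O(n^{7/6})$ if $d=3$.

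*Remark* 5.4. A march can amplify rounding errors exponentially in $N$, and the Krylov and Vandermonde bases in Proposition 5.2 can be very ill-conditioned. Theorem 2.2 is an operation count and does not give a floating-point method at fixed precision. Theorem 2.1 makes no assumption about stability, so it applies to stable and unstable algorithms alike.

## 6. Conclusion.

For $\mathbf Q_1$ elements on uniform meshes and generic coefficients, we have shown that exact feasibility separates boundary control from distributed control. With distributed control it has the work and depth of a multigrid cycle. With boundary control, linear work requires polynomial depth, whatever the leading block of the preconditioner. The bound also covers all exact Dirichlet solvers, and all linear approximations whose cost stays bounded as the tolerance tends to zero. In the plane it is sharp from logarithmic depth upwards.

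Some questions remain. The lower bound does not treat a specified coefficient such as $\alpha\equiv1$. In three dimensions there is a gap between $\Phi(n,\Delta)$ and $n^{7/6}$. We also do not know whether the work of nested dissection can be reduced in order, for general coefficients, by an exact algorithm which is numerically stable.
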